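# Exact Inference in Qualitative and Semi-Qualitative Probabilistic Networks and the Existential Theory of the Reals

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the complexity of exact inference in semi-qualitative probabilistic networks (SQPNs), a problem that has been regarded as $\mathrm{NP}^{\mathrm{PP}}$-complete. We first show that it is complete for $\exists\mathbb R^\Sigma$, the existential theory of the reals with summation, a class that contains both $\mathrm{NP}^{\mathrm{PP}}$ and $\exists\mathbb R$. We then show that, when qualitative nodes are given by their signs alone, the problem is complete for $\mathrm{succ}\text{-}\exists\mathbb R$, or for NEXP if product synergies are excluded. Finally, we prove that numeric nodes are unnecessary: qualitative networks with weak and strong influences, at the fixed cut-off $1/4$, are as hard as general SQPNs.

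## 1 Introduction

A qualitative probabilistic network (QPN) replaces the tables of a Bayesian network by inequalities among their entries [21]. The original language of influences and synergies has been extended with weak and strong influences [17] and with situational signs [4]. Signs can be propagated quickly [8], but propagation may report an ambiguity where the constraints determine the answer. An SQPN allows numeric and qualitative nodes side by side [5, 18]. Section 2 collects the definitions.

De Campos and Cozman [5, Theorem 1] stated that exact inference in SQPNs is $\mathrm{NP}^{\mathrm{PP}}$-complete. They later showed that inference in Boolean polytrees takes linear time with one observation and is coNP-complete with several [7]. Kwisthout and Tel [11] proved NP-hardness for interval relaxations of networks with weak and strong influences, and inference in credal networks is classified in [6, 12]. As far as we know, $\mathrm{NP}^{\mathrm{PP}}$-hardness has remained the best lower bound for SQPNs. Completeness for theories of the reals is known for probabilistic satisfiability [2, 3, 20] and for parametric Markov models [10]. In those problems, however, the input may state polynomial equations or use one parameter in several tables. An SQPN can do neither.

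In Section 3 we state a classification that raises the lower bound of [5], and we prove the matching upper bounds. The classification also corrects the upper bound of [5]. With tabular input, that bound is valid when the observed node is a root and there are no product synergies. If either condition is dropped, it holds only if $\exists\mathbb R^\Sigma=\mathrm{NP}^{\mathrm{PP}}$.

Section 4 develops the tools for the lower bounds, and Section 5 proves them. The main step is to make independently chosen tables agree with each other. We also show that a witness may need exponentially many bits. Finally, Section 6 removes all numeric nodes from the construction.

## 2 Qualitative and semi-qualitative probabilistic networks

We use the model of [5]. Variables are Boolean, with lower value $-1$ and higher value $+1$. As arguments of tables, these values are written $0$ and $1$. The *table* $\theta_C$ of a node $C$ in an acyclic digraph lists the numbers $\theta_C(\pi)=P(C=+1\mid \mathrm{pa}(C)=\pi)$. The joint distribution is the usual product.

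Let $\Delta$ be the change in $\theta_C$ when a parent $A$ goes from lower to higher while the other parents stay fixed. A *positive*, *negative* or *zero influence* of $A$ requires $\Delta\ge0$, $\Delta\le 0$ or $\Delta=0$ for every instantiation of the other parents. A *situational* influence makes such a requirement for one instantiation, and an *ambiguous* influence requires nothing. Given a rational cut-off $\delta$, a *weakly positive* influence requires $0\le\Delta\le\delta$ throughout, and a *strongly positive* one requires $\Delta\ge\delta$. The negative versions use $-\Delta$.

For two parents $A,B$ and an instantiation of the others, let $u_{ab}$ be the entry of $\theta_C$ at $A=a$, $B=b$. An *additive synergy* prescribes the sign of $u_{11}+u_{00}-u_{10}-u_{01}$, and a *product synergy* prescribes the sign of
$$u_{11}u_{00}-u_{10}u_{01}.$$
Signs are weak inequalities or equalities, and they apply to every instantiation of the other parents. A product synergy may also refer to $C=-1$, with $1-u_{ab}$ in place of $u_{ab}$; our reductions do not use this option. All relations except product synergies are linear.

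**Definition** An SQPN is an acyclic digraph whose nodes are either *numeric*, with a rational table listed in full, or *qualitative*, with a list of the relations above. A choice of tables is *admissible* if it agrees with the numeric nodes and satisfies all relations. A QPN is an SQPN with no numeric node.

**Definition** Given an SQPN and distinct nodes $Q,E$, let $q$ and $e$ be the events $Q=+1$ and $E=+1$. The problem `D-SQPN-M` asks whether some admissible choice gives $P(e)>0$ and $P(q|e)>P(q)$. The problem `D-SQPN-m` asks the same with $P(q|e)<P(q)$.

Since
$$\mathrm{Cov}(Q,E)=4\big(P(q,e)-P(q)P(e)\big),\tag{1}$$
the two problems ask whether this covariance can be positive, or negative.

**Definition** In the *tabular* encoding, every node with $k$ parents takes at least $2^k$ symbols. In the *concise* encoding, a qualitative node is given only by its parents and its relations.

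For bounded in-degree the two encodings are equivalent.

## 3 The complexity of exact inference

A *term* is a formula built from binary constants, real variables and *bits*, using $+$, $-$, $\times$ and the operators $\sum_{b\in\{0,1\}}$, which bind the bits. In a *plain* term every real variable has a fixed name. In an *indexed* term the real variables are $x_j$, where $j$ is a string of bits and constants $0,1$. An indexed term can therefore involve exponentially many variables. A *sentence* asserts that a Boolean combination of comparisons between terms has a real solution.

Deciding plain sentences is, by definition, complete for $\exists\mathbb R^\Sigma$ [2]. Without summation operators one obtains $\exists\mathbb R$. Deciding indexed sentences is complete for $\mathrm{succ}\text{-}\exists\mathbb R$ [20, Theorem 5.3]. All reductions are polynomial-time many-one. We have [2, 20]
$$\mathrm{NP}^{\mathrm{PP}}\cup\exists\mathbb R\subseteq\exists\mathbb R^\Sigma\subseteq\mathrm{PSPACE}\subseteq\mathrm{NEXP}\subseteq\mathrm{succ}\text{-}\exists\mathbb R .$$
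Rational constants in a sentence can be defined by extra variables, so we may assume that its constants are integers. A Boolean formula in bits can be used as a term, by writing $1-f$ for negation and $fg$ for conjunction.

**Theorem 1** `D-SQPN-M` *and* `D-SQPN-m` *are complete for the following classes.*

| Restriction | Tabular | Concise |
|---|---|---|
| $E$ a root, no product synergy | $\mathrm{NP}^{\mathrm{PP}}$ | NEXP |
| no product synergy | $\exists\mathbb R^\Sigma$ | NEXP |
| $E$ a root | $\exists\mathbb R^\Sigma$ | $\mathrm{succ}\text{-}\exists\mathbb R$ |
| none | $\exists\mathbb R^\Sigma$ | $\mathrm{succ}\text{-}\exists\mathbb R$ |

*Hardness in the tabular column holds with at most two parents per node. Hardness in the first two rows holds with no constraint on any qualitative node.*

The top left entry is essentially the result of [5], whose reduction has an observed root and no qualitative relations. The other entries are the contribution of this paper.

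By Theorem 1, an $\mathrm{NP}^{\mathrm{PP}}$ bound for all tabular SQPNs would imply $\exists\mathbb R\subseteq\mathrm{NP}^{\mathrm{PP}}$. For comparison, recent preprints place $\exists\mathbb R$ in the counting hierarchy [13, 14], at the fourth level in [13], while $\mathrm{NP}^{\mathrm{PP}}$ lies in the second. The concise problems are unconditionally outside NP, because $\mathrm{NP}\neq\mathrm{NEXP}$.

The membership argument of [5] guesses the tables, which presupposes a short witness. In credal networks, vertices of the local polytopes provide such witnesses. But (1) is quadratic in each table, so vertices are not enough here.

**Example 1** Let $X,X'$ be unconstrained roots with means $x,x'$, and let $O$ be a numeric root with mean zero. Let $Q$ and $E$ be children of these three nodes, with conditional means $(X+X'+O(XX'-1))/4$ and $(X+X'+O)/4$. Then
$$16\,\mathrm{Cov}(Q,E)=1-xx'-(x-x')^2 .$$
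This is positive at $x=x'=0$ and at no vertex of $[-1,1]^2$. The query also penalizes disagreement between two independent parameters, an effect that we exploit in Section 5.

**Proof of Theorem 1: membership** We treat `D-SQPN-M`. For `D-SQPN-m`, reverse the inequality in the query.

*Tabular networks.* Take one real variable for each table entry of a qualitative node. The probability of a bit vector $v$ is the term
$$\prod_C\Big(v_C\,\theta_C(v_{\mathrm{pa}(C)})+(1-v_C)\big(1-\theta_C(v_{\mathrm{pa}(C)})\big)\Big).$$
Here $\theta_C(v_{\mathrm{pa}(C)})$ is written out as the sum, over all $\pi$, of $\theta_C(\pi)$ times the indicator of $v_{\mathrm{pa}(C)}=\pi$. Summation operators then give plain terms for $P(q,e)$, $P(q)$ and $P(e)$. The relations, the bounds $0\le\theta_C(\pi)\le1$ and the positivity of (1) form a plain sentence of polynomial length.

*Concise networks.* For a qualitative node, let $\theta_C(v_{\mathrm{pa}(C)})$ be an indexed variable. Each requirement of the form "$h(\pi)\ge0$ for all $\pi$" becomes $\sum_\pi(h(\pi)-w_\pi^2)^2=0$, with new indexed variables $w_\pi$. This gives an indexed sentence of polynomial length.

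*Tabular networks, $E$ a root, no product synergy.* Now (1) equals $4P(e)(1-P(e))\big(P(q|e)-P(q|\bar e)\big)$. Reject if $P(e)$ is fixed at $0$ or $1$. Otherwise only the last factor matters. It is affine in each of the other tables, and each table ranges over a polytope. Its maximum is therefore attained at vertices, which have polynomial bit size. Guess them, check admissibility, and evaluate the factor with the PP oracle.

*Concise networks, no product synergy.* Let the network have $n$ nodes, and take a witness. With the other tables fixed, the triple $(P(q,e),P(q),P(e))$ is an affine function of $\theta_C$. By Carathéodory's theorem in $\mathbb R^3$, we can replace $\theta_C$ by a convex combination of four vertices of its polytope without changing the triple. Do this for one node after another. The vertices have at most exponential bit size.

An NEXP machine thus guesses four admissible rational tables per node and asks whether some convex weights make (1) positive. Convexity ensures that any such weights give admissible tables. The question involves $4n$ real variables and $O(n)$ polynomials of degree at most $2n$, which can be expanded in exponential time. A system of $s$ polynomial conditions of degree $d$ in $k$ variables, with $B$-bit coefficients, is decidable in time $B^{O(1)}(sd)^{O(k)}$ [16]. This is exponential in the input length. □

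## 4 From sentences to networks

Write $\|f\|$ for the sum of the absolute values of the coefficients of a polynomial $f$. By induction, a term of length $L$ with integer constants has degree at most $L$ and norm at most $2^L$.

### 4.1 One strict inequality on a box

For $\exists\mathbb R$, the reduction to one strict inequality is known [15, 19], and exponentially long chains of squarings appear in [2]. We need a version for terms with summation.

We use a bound of Jeronimo and Perrucci [9, Theorem 1]. Let $h$ be an integer polynomial in $n$ variables, of degree at most $d$, with coefficients of bit size at most $\tau$. If $h$ is positive on the simplex $\{u\ge0:\sum_i u_i\le1\}$, then on that simplex
$$h\ \ge\ \big(2^{\tau+1}d^{\,n+1}\big)^{-d^{\,n+1}}.\tag{2}$$

**Lemma 1** *From a plain (indexed) sentence one can compute in polynomial time a plain (indexed) term $p$, with integer constants and $N$ real variables, with the following properties. If the sentence is true, then $p>0$ somewhere in $[-1,1]^N$. If it is false, then $p\le0$ on $[-2,2]^N$.*

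**Proof** Eliminate negations, so that only atoms $t=0$ and $t>0$ occur. Replace $t=0$ by $t^2$, and $t>0$ by $(tw^2-1)^2$ with a new variable $w$. Replace conjunction by addition and disjunction by multiplication. We obtain a term $g\ge0$ that has a real zero exactly when the sentence is true. Let $g$ have length $L$ and $n\ge1$ variables, and put $d=2L$ and $m=8nd$.

The polynomial $G(z,x)=z^dg(x/z)$ is nonnegative because $d$ is even. It has a term of polynomial length: working upwards, multiply operands by powers of $z$ so that their formal degrees agree at each addition or subtraction, and finally raise the formal degree to $d$. Define
$$p=z_m^2-\sum_{i=0}^{m-1}(8z_{i+1}-z_i^2)^2-G(z_0,x).\tag{3}$$
In the plain case $m$ is polynomial, and the sum is written out. In the indexed case $m$ has polynomially many bits. There we sum over all pairs of binary strings $i,i'$, weighted by a Boolean formula for $i'=i+1\le m$.

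Suppose $g(\xi)=0$. Choose $z_0\in(0,1]$ so that $x=z_0\xi$ lies in $[-1,1]^n$, and put $z_{i+1}=z_i^2/8$. Then $p=z_m^2>0$.

Conversely, suppose $p>0$ at a point of $[-2,2]^N$, and let $\eta=|z_m|$. Then $\eta>0$, $G(z_0,x)<\eta^2$, and $|8z_{i+1}-z_i^2|<\eta$ for all $i<m$. If $|z_{i+1}|\ge\eta$, then $z_i^2>7|z_{i+1}|$, and so $|z_i|\ge z_i^2/2>\eta$. By descending induction, $z_0\ne0$ and $|z_{i+1}|/7<(|z_i|/7)^2$ for all $i<m$. Hence
$$\eta\le7\,(|z_0|/7)^{2^m}.\tag{4}$$
Put $R=\lfloor7/|z_0|\rfloor$. Then $R\ge3$ and $R\ge5/|z_0|$. So $x/z_0\in[-R,R]^n$, and
$$g(x/z_0)<R^d\eta^2\le49R^{\,d-2^{m+1}}\le R^{\,d+4-2^m}.\tag{5}$$

Assume that $g$ has no zero, and apply (2) to $h(u)=g(2nRu_1-R,\dots,2nRu_n-R)$. The image of the simplex contains $[-R,R]^n$, and $\|h\|\le2^L(3nR)^d$. We may therefore take $\tau$ with
$$2^{\tau+1}d^{\,n+1}\le2^{L+2}(3nR)^dd^{\,n+1}\le R^{7nd}.$$
Thus $g\ge R^{-7nd^{\,n+2}}$ on $[-R,R]^n$. But $2^m\ge8nd^{\,n+2}\ge7nd^{\,n+2}+d+4$, so this contradicts (5). □

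### 4.2 Independent copies of the variables

Probabilities in a network are affine in each table, so every occurrence of a variable in $p$ needs its own copy. The penalties available to us are only quadratic in the differences between copies. We cancel the first-order error by a cyclic form of the classical polarization of a polynomial.

Let $p$ have length $L$ and $D\ge2$ occurrences of real variables. Take $D$ copies $x^1,\dots,x^D$ of its vector of variables, with average $\bar x$. For $r=1,\dots,D$, let $p_r$ be the term in which the $i$th occurrence is read from copy $i+r$, modulo $D$. Put
$$F=\sum_{r=1}^Dp_r,\qquad V=\sum_{i<i'}\sum_j(x^i_j-x^{i'}_j)^2,\qquad K=D^32^{D+L}.$$

**Lemma 2** *If $x^1,\dots,x^D\in[-2,2]^N$, then $F-KV\le D\,p(\bar x)$. Equality holds when all copies coincide.*

**Proof** Let $h^i=x^i-\bar x$ and $\varphi(\lambda)=F(\bar x+\lambda h^1,\dots,\bar x+\lambda h^D)$. Then $\varphi(0)=Dp(\bar x)$, which gives the statement on equality. Let $\gamma_i$ be the gradient of $p_D$ with respect to copy $i$, taken at $(\bar x,\dots,\bar x)$. Since $\sum_ih^i=0$,
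$$\varphi'(0)=\sum_i\gamma_i\cdot\sum_rh^{i+r}=0 .$$
Every coordinate of every $h^i$ has absolute value at most $\sqrt V$. Every monomial of $F$ has degree at most $D$, so for $\lambda\in[0,1]$ its second derivative in $\lambda$ is at most $D^22^DV$ in absolute value. As $\|F\|\le D2^L$, we get $|\varphi''|\le KV$ on $[0,1]$. Taylor's theorem gives $\varphi(1)\le\varphi(0)+KV$. □

### 4.3 Evaluating terms in a network

A *coin* is a numeric root with mean zero. A *base* is a network made of coins and qualitative nodes, in which the parents of each qualitative node are coins that belong to it alone. Consider a term whose real variables are table entries $\theta_T(\pi)$, where $T$ is a named qualitative node and $\pi$ is a string of bits and constants. We call the term *separated* if the two factors of a product never mention the same node. In this subsection constants may be dyadic rationals.

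**Lemma 3** *Given a base and a separated term $f$, one can in polynomial time add coins to the base and compute a term $W$, in the values of the base nodes and without summation operators, such that $\mathbb E[W]=f$ for all tables.*

**Proof** If $T$ has parents $J_1,\dots,J_k$, replace $\theta_T(\pi)$ by
$$\frac{1+T}{2}\prod_{l=1}^k\big(1+(2\pi_l-1)J_l\big).$$
The product is $2^k$ when the parents equal $\pi$, which has probability $2^{-k}$, and it is zero otherwise. So for fixed $\pi$ the expectation is $\theta_T(\pi)$. Next, give each summation operator a new coin $O_b$, and replace $\sum_bt$ by $2t$, with $(1+O_b)/2$ substituted for $b$.

By induction, each transformed subterm has the original subterm as its expectation, given the coins of its free bits. For additions, subtractions and summation operators this follows from linearity. The two factors of a product are conditionally independent, because they involve different qualitative nodes and bind different coins. □

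A *gate* is a numeric node with at most two parents $A,B$ whose conditional mean is one of
$$0,\qquad \tfrac1{16},\qquad \tfrac1{16}A,\qquad -\tfrac1{16}A,\qquad \tfrac1{16}(A+B),\qquad \tfrac1{16}AB.\tag{6}$$
The first two kinds have no parents; in particular, a coin is a gate.

**Lemma 4** *Let $t$ be a term without summation operators in the values of the base nodes. One can in polynomial time add gates, the last of which is a node $Z$ with $\mathbb E[Z\mid\text{base}]=16^{-r}t$ for some integer $r$.*

We say that $Z$ *realizes* $t$.

**Proof** Build a tree of new gates that follows $t$. The constants $0$ and $1$ and the base nodes are realized by single gates. Disjoint subtrees are independent given the base. Hence a product gate applied to subtrees with exponents $r_1,r_2$ realizes their product, with exponent $r_1+r_2+1$. Negation takes one gate. For a sum, first equalize the exponents with gates of mean $A/16$, and then apply an addition gate.

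An integer $a$ is built from $1$ by Horner's rule. A node that realizes $a$ with exponent $r$ also realizes $a/16^k$, with exponent $r-k$. All exponents are polynomially bounded in absolute value, so the number of gates is polynomial. □

**Lemma 5** *Given a base and a separated term $f$, one can in polynomial time add gates and an unconstrained root $E$, and choose $Q$, so that $\mathrm{Cov}(Q,E)$ can be positive if and only if $f>0$ for some admissible tables.*

**Proof** Take $W$ from Lemma 3, add $E$ to the base, and let $Q$ realize $E\cdot W$. Since $E$ is independent of $W$, we get $\mathrm{Cov}(Q,E)=16^{-r}\,\mathrm{Var}(E)\,f$. □

## 5 Hardness of inference in SQPNs

We now prove the lower bounds in Theorem 1 for `D-SQPN-M`. Those for `D-SQPN-m` follow by negating the term that $Q$ realizes. The top left entry is covered by [5], and three reductions cover the rest.

### 5.1 Unconstrained roots

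This reduction proves $\exists\mathbb R^\Sigma$-hardness with no qualitative relation.

**Proof of Theorem 1: second row, tabular** Given a plain sentence, take $p$ from Lemma 1, and let $D,F,V,K$ be as in Lemma 2. Create unconstrained roots $X^i_j$ with means $x^i_j=2\theta_{X^i_j}-1\in[-1,1]$. Put
$$\kappa=K(D-1),\qquad S=\sum_{i,j}X^i_j,\qquad f=F+2K\sum_{i<i'}\sum_jx^i_jx^{i'}_j-\kappa ND .$$
The term $f$ is separated, because distinct occurrences in each $p_r$ use distinct copies. As $\mathrm{Var}(S)=ND-\sum_{i,j}(x^i_j)^2$, expanding $V$ gives
$$\kappa\,\mathrm{Var}(S)+f=F-KV .$$

Take $W$ from Lemma 3, and add one more coin $O$ to the base. Using disjoint sets of gates, let $Q$ realize $\kappa S+OW$ and let $E$ realize $S+O$. Then $Q$ and $E$ are independent given the base. Also, $O$ has mean zero and is independent of $(S,W)$. Thus, for a constant $\varepsilon>0$,
$$\mathrm{Cov}(Q,E)=\varepsilon\,\mathrm{Cov}(\kappa S+OW,\;S+O)=\varepsilon\big(\kappa\,\mathrm{Var}(S)+\mathbb E[W]\big)=\varepsilon(F-KV).\tag{7}$$

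If the sentence is true, set all copies equal to a point of $[-1,1]^N$ where $p>0$. Then (7) is positive. If it is false, Lemmas 1 and 2 show that (7) is never positive. No node has more than two parents. □

The same networks show, without any complexity assumption, that short rational witnesses need not exist.

**Theorem 2** *For every $m$ there is a positive instance of* `D-SQPN-M`*, of size polynomial in $m$, in which every rational witness takes $\Omega(2^m)$ bits. Its qualitative nodes are unconstrained roots, and its in-degree is two.*

**Proof** Apply the construction above to the term (3), with the given $m$ and with $G=0$. The instance is positive, and $D=O(m)$. At any witness $p(\bar x)>0$, so (4) applies to $\bar x$, with $|z_0|\le1$. Hence
$$0<F-KV\le Dp(\bar x)\le D\eta^2\le49D\cdot7^{-2^{m+1}}.$$
The polynomial $F-KV$ has integer coefficients and degree at most two in each root probability. If these probabilities are rational and $\Lambda$ is the product of their denominators, then $F-KV\ge\Lambda^{-2}$. Therefore $\Lambda\ge7^{2^m-1}/\sqrt D$. □

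### 5.2 An observed root and product synergies

When $E$ is a root, the query no longer supplies squares of parameters. Instead we obtain a penalty from a node whose admissible tables are bounded by a hyperbola.

**Lemma 6** *Let $\delta=1/4$. Let $T$ have a strongly positive influence from $A$, a weakly positive influence from $B$, and a positive product synergy of $A$ and $B$. For an instantiation of any other parents, put $y=u_{10}$ and $s=u_{10}-u_{01}$. Then $1/4\le y\le1$ and $ys\ge1/16$. Moreover, every $y\in[1/4,3/4]$ is attained with $ys=1/16$.*

**Proof** The influences give $0\le u_{00}\le y-1/4$ and $0\le u_{11}\le y+1/4$. The synergy then gives $y\,u_{01}\le u_{00}u_{11}\le y^2-1/16$, that is, $ys\ge1/16$.

For the last claim, take $u_{00}=y-1/4$, $u_{11}=y+1/4$ and $u_{01}=y-1/(16y)$. All entries lie in $[0,1]$, and the synergy holds with equality. The increments along $A$ are $1/4$ and $1/4+1/(16y)$. The increments along $B$ are $1/4-1/(16y)\ge0$ and $1/4$. □

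**Proof of Theorem 1: third and fourth rows** Given a plain or indexed sentence, take $p,D,F,V,K$ as before. In the plain case, create a node as in Lemma 6 for each copy $i$ and each variable $j$, with two coins as parents. In the indexed case, where $j\in\{0,1\}^k$, create one such node for each copy $i$. Give it $k$ further coins as parents, with ambiguous influences, and let their instantiation play the role of $j$.

In both cases we have pairs $(y^i_j,s^i_j)$ that obey Lemma 6 and can be chosen independently. Put $x^i_j=4y^i_j-2\in[-1,2]$, and
$$U=256\sum_{i<i'}\sum_j\Big(y^i_js^{i'}_j+y^{i'}_js^i_j-\tfrac18\Big),\qquad f=F-KU .$$
The term $f$ is separated. It has polynomial length, since in the indexed case the sum over $j$ is written with summation operators. For two pairs $(y,s)$ and $(y',s')$, Lemma 6 gives
$$256\Big(ys'+y's-\tfrac18\Big)\ \ge\ 16\Big(\frac y{y'}+\frac{y'}y-2\Big)=\frac{16(y-y')^2}{yy'}\ \ge\ (x-x')^2 .$$
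So $U\ge V$, and Lemma 2 yields $f\le Dp(\bar x)$. If the sentence is false, then $f\le0$ for all admissible tables.

If the sentence is true, take $x\in[-1,1]^N$ with $p(x)>0$. For all $i$, choose $y^i_j=(x_j+2)/4$ and $s^i_j=1/(16y^i_j)$. Then $U=0$ and $f=Dp(x)>0$.

Lemma 5 completes the reduction, with $E$ a root. A plain sentence produces a network of in-degree two. An indexed sentence produces a network of polynomial concise size. □

### 5.3 Concise networks without relations

We use oracle-3-satisfiability, which is NEXP-complete [1]. The input is a Boolean formula $\phi(w,j_1,j_2,j_3,t_1,t_2,t_3)$, where $w$ is a bit string, $j_i\in\{0,1\}^k$ and $t_i\in\{0,1\}$. The question is whether some $\alpha:\{0,1\}^k\to\{0,1\}$ satisfies $\phi(w,j_1,j_2,j_3,\alpha(j_1),\alpha(j_2),\alpha(j_3))$ for all $w,j_1,j_2,j_3$. As in multi-prover proof systems, we use one table per query and test that the tables agree.

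**Proof of Theorem 1: first two rows, concise** Take three unconstrained nodes with tables $\theta_1,\theta_2,\theta_3$, each with $k$ coins as parents. Put
$$\begin{aligned}f=1&-\sum_{w,j_1,j_2,j_3,t_1,t_2,t_3}(1-\phi)\prod_{i=1}^3\Big(t_i\theta_i(j_i)+(1-t_i)\big(1-\theta_i(j_i)\big)\Big)\\&-\sum_{i<i'}\sum_j\big(\theta_i(j)+\theta_{i'}(j)-2\theta_i(j)\theta_{i'}(j)\big).\end{aligned}$$
This term is separated. It is affine in each entry, so its maximum is attained at tables with entries $0$ and $1$. For such tables, the first sum counts violations of $\phi$ and the second counts disagreements between tables. Hence $f$ can be positive exactly when a suitable $\alpha$ exists. Lemma 5 finishes the reduction, and the proof of Theorem 1. □

## 6 Networks without numeric nodes

In [5], QPNs are presented as a special case of lower complexity than SQPNs. For exact inference, and with the definition of QPN adopted there, the two have the same complexity.

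**Theorem 3** *Restricted to QPNs with cut-off $\delta=1/4$ and an observed root,* `D-SQPN-M` *and* `D-SQPN-m` *are $\exists\mathbb R^\Sigma$-complete in the tabular encoding, even with at most four parents per node. They are $\mathrm{succ}\text{-}\exists\mathbb R$-complete in the concise encoding.*

**Proof** Membership follows from Theorem 1. In Section 5.2 the cut-off is $1/4$ and every numeric node is a gate. It therefore suffices to simulate the gates (6) by qualitative networks of constant size. We use two kinds of node whose relations admit exactly one table.

The node $\mathrm{avg}(\sigma_1A_1,\dots,\sigma_4A_4)$ has four parents, with strong influences of signs $\sigma_l\in\{-1,+1\}$. Every instantiation of the parents lies on a path of four steps from $(-\sigma_l)_l$ to $(\sigma_l)_l$, and each step raises the probability by at least $1/4$. The probabilities along the path must be $0,\frac14,\frac12,\frac34,1$. So the conditional mean is $\frac14\sum_l\sigma_lA_l$, and this table is admissible.

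The node $\mathrm{mul}(A,B)$ has two strongly positive influences and a positive product synergy. Its table satisfies
$$u_{00}\ \ge\ u_{00}u_{11}\ \ge\ u_{10}u_{01}\ \ge\ \big(u_{00}+\tfrac14\big)^2=u_{00}+\big(u_{00}-\tfrac14\big)^2 .$$
Hence $u_{00}=1/4$ and equality holds throughout, which forces $u_{11}=1$ and $u_{10}=u_{01}=1/2$. This table is admissible, and its conditional mean is
$$\tfrac18(1+3A+3B+AB).\tag{8}$$
For signs $\sigma,\sigma'$, the node $\mathrm{mul}(\sigma A,\sigma'B)$ has strong influences of those signs and a product synergy of sign $\sigma\sigma'$. By relabelling values, its conditional mean is (8) evaluated at $(\sigma A,\sigma'B)$.

To simulate a coin, take two new unconstrained roots $A,B$ and four separate nodes $\mathrm{mul}(A,B)$. Average these four nodes with signs $+,+,-,-$. The result has mean zero whatever the distributions of $A$ and $B$. Below, each occurrence of $O$ is a new coin built in this way, and each occurrence of $\mathrm{avg}$ or $\mathrm{mul}$ is a new node. By (8), the node
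$$H=\mathrm{avg}\big(\mathrm{mul}(A,B),\ \mathrm{mul}(-A,-B),\ -\mathrm{mul}(A,-B),\ -\mathrm{mul}(-A,B)\big)$$
has mean $AB/8$ given its inputs $A,B$. Let $H'$ be a second copy on the same inputs. The remaining gates are simulated as follows.

| Mean | Qualitative network |
|---|---|
| $1/16$ | $\mathrm{avg}(\mathrm{mul}(O,O),\mathrm{mul}(O,O),O,O)$ |
| $\pm A/16$ | $\mathrm{avg}(\mathrm{avg}(\pm A,O,O,O),O,O,O)$ |
| $(A+B)/16$ | $\mathrm{avg}(\mathrm{avg}(A,B,O,O),O,O,O)$ |
| $AB/16$ | $\mathrm{avg}(H,H',O,O)$ |

The interior nodes of a simulation have no children outside it. Summing them out leaves exactly the table of the gate, for every admissible choice. The set of joint distributions of the original nodes is therefore unchanged, and so is the answer to the query. Every new node has at most four parents. □

## 7 Conclusion

We have obtained three results on exact inference with qualitative information.

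First, inference in tabular SQPNs is $\exists\mathbb R^\Sigma$-complete. Hardness has two separate causes: the product $P(q)P(e)$ in the query, and the curved constraints that product synergies create. When both are removed, the $\mathrm{NP}^{\mathrm{PP}}$ bound of [5] holds. The first cause alone can force witnesses of exponential length.

Second, describing a qualitative node by its signs can save exponential space, and the complexity rises accordingly. The problem becomes NEXP-complete without product synergies and $\mathrm{succ}\text{-}\exists\mathbb R$-complete with them.

Third, the general problem is just as hard without numeric nodes, because strong influences and product synergies can determine tables exactly. This argument uses the cut-off. Our results do not cover QPNs that have no weak or strong influences, or networks of bounded treewidth.
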